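# A Short Regret Analysis of Infrequent Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The INFEX framework of Lee and Oh (2025) calls an exploratory linear bandit algorithm on a sparse schedule and plays greedily otherwise. Their main theorem states that the greedy steps add only polylogarithmic regret if $\omega(\log t)$ of the first $t$ steps are exploratory. We give a self-contained proof of about one page, consisting of one supermartingale and one case distinction. It needs neither of the two bootstrapping arguments of the original, and it sharpens the horizon-dependent term to $O(d\log T/\Delta)$. The statement needs one correction: its additive constant must in general depend on the confidence level or be random. A deterministic, horizon-independent constant at confidence $1-2/T$ is possible exactly when the number of exploratory steps is $\omega(\sqrt t)$, and we prove both directions.

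## 1 Introduction

In a linear bandit, an agent repeatedly chooses a feature vector and observes a noisy linear reward. Standard algorithms may explore at any step, which is unattractive when experiments are expensive. The greedy policy avoids deliberate experiments, but it can settle on a wrong arm forever.

Lee and Oh (2025) show that occasional exploration is enough. Their framework, INFEX, runs a base algorithm $\mathsf{Alg}$ on $f(t)$ of the first $t$ steps and is greedy on the others. Suppose that $\mathsf{Alg}$ has polylogarithmic regret and $f(t)=\omega(\log t)$. Their Theorem 1 asserts that, with probability at least $1-2/T$,

$$
\mathcal R_{\mathrm{INFEX}}(T)\le \mathcal R_{\mathsf{Alg}}(f(T))+G_{\mathrm{const}}+G(T), \tag{1}
$$

where $G_{\mathrm{const}}$ does not depend on $T$ and, in dimension $d$ with minimum gap $\Delta$,

$$
G(T)=O\!\left(\frac{(\log T+d\log\log T+d\log\frac d\Delta)^2}{\Delta}\right). \tag{2}
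$$

Their proof, the only one we know of, makes three passes. It first derives sublinear regret. It then deduces that the optimal arm is played linearly often, which gives polylogarithmic regret. Finally, it feeds that bound into an eigenvalue estimate for the design matrix to reach (2).

This leads to two questions:

1. Can the greedy steps be analyzed in a single pass?
2. In what sense is $G_{\mathrm{const}}$ independent of the horizon?

The contributions of this paper are as follows.

- **A single-pass proof.** Each greedy mistake is charged either to the squared prediction error at the chosen arm or to a series with finitely many nonzero terms (Theorem 1). The only outside tools are Ville's inequality and the rank-one update formulas.
- **Sharper bounds.** The proof gives $G(T)=O(d\log T/\Delta)$. It also matches or improves all four of the original example bounds on $G_{\mathrm{const}}$, both in the mean and at any fixed confidence level.
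- **A correction.** With a deterministic constant at confidence $1-2/T$, the claim (1)–(2) is true if $f(t)=\omega(\sqrt t)$ and false otherwise (Corollary 1(c) and Theorem 2). For every $f(t)=\omega(\log t)$, it holds with a random or confidence-dependent constant (Corollary 1(a) and (b)).

### 1.1 Related Work

**Infrequent exploration.** The algorithm and the theorem are due to Lee and Oh (2025). We keep two of their ideas: the base algorithm eventually plays the optimal arm a quarter of the time, and greedy regret is at most the sum of the estimation errors at the chosen and optimal arms. Their Remark 1 already identifies the cumulative squared prediction error as a relevant quantity, with the bound $O(d^2\log^2T)$. None of their lemmas is assumed here.

**Recursive least squares.** The recursion behind our Lemma 1 goes back to Lai and Wei (1982). Using it to control estimation and prediction errors together is classical in adaptive control, in almost-sure asymptotic form (Chen and Guo, 1991; Guo, 1995). Lemma 1 is a finite-time version of that argument, and we claim no novelty for the idea. Its Gaussian integral is the one from the method of mixtures, as used by Abbasi-Yadkori et al. (2011).

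**Gap-dependent analysis.** Bounding instantaneous regret by its square divided by $\Delta$ is standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). For a different algorithm, Oh and Lee (2026, Theorem 2) separate rounds according to whether the gap exceeds a residual error. Our case distinction is of the same kind.

**Regret tails.** Salomon and Audibert (2011) show that anytime policies cannot in general have logarithmic regret with probability $1-1/T$. Theorem 2 exhibits a related obstruction caused by a fixed schedule.

## 2 Problem Setting

Let $\mathcal X$ be a finite subset of the unit ball of $\mathbb R^d$, and let $\|\theta^*\|_2\le S$. At step $t$, the agent picks $X_t\in\mathcal X$ and observes $Y_t=X_t^\top\theta^*+\eta_t$. Write $\mathbb E_{t-1}$ for expectation given $X_1,Y_1,\dots,Y_{t-1},X_t$. The noise satisfies $\mathbb E_{t-1}e^{s\eta_t}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$, where $\sigma>0$.

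Let $x^*$ be the unique optimal arm. Define

$$
\mathrm{reg}_t:=(x^*-X_t)^\top\theta^*,\qquad \Delta:=\min_{x\in\mathcal X\setminus\{x^*\}}(x^*-x)^\top\theta^* .
$$

Thus $\mathrm{reg}_t$ is either zero or in $[\Delta,2S]$.

## 3 Algorithmic Framework: INFEX

Let $V_t:=I_d+\sum_{s\le t}X_sX_s^\top$ and $\hat\theta_t:=V_t^{-1}\sum_{s\le t}X_sY_s$.

> **Algorithm 1: INFEX** (Lee and Oh, 2025). The inputs are a base algorithm $\mathsf{Alg}$ and a fixed schedule $\mathcal T_e\subset\mathbb N$. At step $t$:
>
> - If $t\in\mathcal T_e$ (an *exploratory* step), let $\mathsf{Alg}$ choose $X_t$.
> - Otherwise (a *greedy* step), choose $X_t\in\arg\max_{x\in\mathcal X}x^\top\hat\theta_{t-1}$.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

Let $f(t):=|\mathcal T_e\cap\{1,\dots,t\}|$ and $\mathcal R_{\mathrm{INFEX}}(T):=\sum_{t\le T}\mathrm{reg}_t$. Let $\mathcal R_{\mathsf{Alg}}(n)$ be the regret of the first $n$ exploratory steps. We treat $\sigma$ and $S$ as constants. Inside $O(\cdot)$, $\log x$ stands for $\log(e+x)$.

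We say that $\mathsf{Alg}$ attains *polylogarithmic regret* if there are constants $C_0,a,b,c\ge 0$ such that, with probability at least $1-1/T$,

$$
\mathcal R_{\mathsf{Alg}}(n)\le C_0\frac{d^a}{\Delta^b}\log^c(e+n)\quad\text{for all }n\le f(T). \tag{3}
$$

This form, uniform in $n$, is how Lee and Oh use the hypothesis in their Lemmas 1 and 3. Our main theorem needs only the event

$$
\mathcal E_T(\tau):=\left\{\mathcal R_{\mathsf{Alg}}(n)\le\tfrac34\Delta n\ \text{ for all }\tau\le n\le f(T)\right\},\qquad \tau\in\mathbb N .
$$

For $\ell\ge0$, which plays the role of $\log(1/\delta)$, define

$$
B_t(\ell):=S^2+2\sigma^2d\log(1+t)+4\sigma^2\ell
$$

and

$$
G_{\mathrm{const}}(\tau,f,\ell):=\sum_{t=1}^\infty\rho_t\,\mathbf 1\{\rho_t\ge\Delta\},\qquad
\rho_t:=\begin{cases}2S&\text{if }f(t)<\tau,\\ \min\{2S,\,4\sqrt{B_t(\ell)/f(t)}\}&\text{if }f(t)\ge\tau.\end{cases}
$$

Both quantities are nondecreasing in $\ell$, and the second does not involve $T$.

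### 4.2 Main Results

**Theorem 1 (Regret of INFEX).** *Suppose $f(t)=\omega(\log t)$. Then $G_{\mathrm{const}}(\tau,f,\ell)$ is finite for all $\tau$ and $\ell$. For any base algorithm, there is a random variable $Z\ge0$ with $\mathbb P(Z>\ell)\le e^{-\ell}$ for all $\ell\ge0$ such that, for all $\tau,T\in\mathbb N$, on the event $\mathcal E_T(\tau)$,*

$$
\mathcal R_{\mathrm{INFEX}}(T)\le\mathcal R_{\mathsf{Alg}}(f(T))+G_{\mathrm{const}}(\tau,f,Z)+\frac{12B_T(Z)}{\Delta}.
$$

**Table 1.** For each schedule, $G_{\mathrm{const}}(\tau,f,\ell)$ is at most the sum of the two entries.

| $f(t)$ | Main term | Confidence term |
|---|---|---|
| $t/m$ | $O\big(m\tau+\frac{md}{\Delta}\log\frac{md}{\Delta}\big)$ | $O\big(\frac{m\ell}{\Delta}\big)$ |
| $t/(\log t)^r$, $r\ge0$ | $O\big(\tau\log^r\tau+\frac d\Delta\log^{1+r}\frac d\Delta\big)$ | $O\big(\frac\ell\Delta\log^r\frac{\ell}{\Delta^2}\big)$ |
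| $t^r$, $0<r\le1$ | $O\big(\tau^{1/r}+\frac{d^{1/r}}{\Delta^{2/r-1}}\log^{1/r}\frac d\Delta\big)$ | $O\big(\frac{\ell^{1/r}}{\Delta^{2/r-1}}\big)$ |
| $(\log t)^r$, $r>1$ | $e^{O(\tau^{1/r})}+\Delta e^{O((d/\Delta^2)^{1/(r-1)})}$ | $\Delta e^{O((\ell/\Delta^2)^{1/r})}$ |

**Corollary 1.** *Suppose that $\mathsf{Alg}$ attains polylogarithmic regret and $f(t)=\omega(\log t)$. There is $\tau_{\mathsf{Alg}}=O\big(\frac{d^a}{\Delta^{b+1}}\log^c\frac d\Delta\big)$ for which (1) holds in each of the following forms.*

*(a) It holds with probability at least $1-2/T$, with $G(T)=O(d\log T/\Delta)$ and the random constant $G_{\mathrm{const}}(\tau_{\mathsf{Alg}},f,Z)$. For the schedules in Table 1, the mean of this constant is bounded by the main term.*

*(b) For any $\delta\in(0,1]$, it holds with probability at least $1-1/T-\delta$, with $G(T)=O((d\log T+\log\frac1\delta)/\Delta)$ and the deterministic constant $G_{\mathrm{const}}(\tau_{\mathsf{Alg}},f,\log\frac1\delta)$.*

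*(c) If $f(t)=\omega(\sqrt t)$, it holds with probability at least $1-2/T$, with $G(T)=O(d\log T/\Delta+\log^2T)$ and a deterministic constant independent of $T$.*

**Discussion of Theorem 1.** Since $d\log T\le(\log T+d)^2$ and $\Delta\le2S$, the bounds on $G(T)$ in (a) and (c) imply (2). So does the bound in (b), for fixed $\delta$ or $\delta=1/T$. The main terms in Table 1 have smaller logarithmic factors than those of Lee and Oh in the first three rows and agree with theirs in the last. The table concerns the constants in (a) and (b), not the one in (c).

**Other base guarantees.** Theorem 1 allows any $\tau$, so it does not rely on the form of (3). For example, a single bound $\mathcal R_{\mathsf{Alg}}(f(T))\le H$ with $H>0$ implies $\mathcal E_T(\lceil 4H/(3\Delta)\rceil)$. If the base guarantee depends on a confidence parameter, as that of LinUCB does, then $\tau$ inherits this dependence, both here and in the original analysis.

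### 4.3 Necessity of $\omega(\sqrt t)$ Exploration for a Deterministic Constant

In the original proof, the confidence radius $\beta_t=\beta_t(1/T)$ contains $\log T$ at every step $t$. The time from which that proof guarantees linearly many optimal selections therefore depends on $T$. The next result shows that no argument can remove the extra condition in Corollary 1(c).

**Theorem 2.** *Let $\mathcal X=\{0,1\}\subset\mathbb R$ and $\theta^*=\Delta\in(0,\frac12]$, with rewards in $\{-1,1\}$, so that one may take $\sigma=S=1$. If $f(t)\ne\omega(\sqrt t)$, there is $c_f>0$ depending only on $f$ such that, for infinitely many $T$ and every base algorithm,*

$$
\mathbb P\left(\mathcal R_{\mathrm{INFEX}}(T)-\mathcal R_{\mathsf{Alg}}(f(T))\ge\frac{c_f\log^2T}{\Delta^3}\right)\ge\frac3T .
$$

*For $f(t)=\lfloor\log^2t\rfloor$, the same holds with the threshold $\frac\Delta2e^{\sqrt{\log T}}$.*

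On these instances, (1)–(2) with a deterministic constant would bound the difference by $(C+o(1))\log^2T/\Delta$, with $C$ independent of $\Delta$. This fails for small $\Delta$. The second threshold exceeds every power of $\log T$, although its schedule is $\omega(\log t)$. The base algorithm may be LinUCB, or even one that always plays $x^*$.

### 4.4 Sketch of Proof

Let $e_t:=\hat\theta_t-\theta^*$, and let $z_t:=X_t^\top e_{t-1}$ be the prediction error at the chosen arm. The only probabilistic ingredient is the following lemma, which holds for every arm selection rule.

**Lemma 1.** *There is a random variable $Z\ge0$ with $\mathbb P(Z>\ell)\le e^{-\ell}$ for all $\ell\ge0$ such that, for all $t\ge0$,*

$$
e_t^\top V_te_t+\frac13\sum_{s=1}^tz_s^2\le B_t(Z).
$$

A greedy mistake requires that the chosen arm be overestimated, or the optimal arm underestimated, by at least $\mathrm{reg}_t/2$. The second term in Lemma 1 bounds the total cost of the first kind of mistake. The first term rules out the second kind once $f(t)$ is large compared with $B_t(Z)/\Delta^2$.

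This removes both bootstraps. Errors below $\Delta/2$ at the optimal arm are never summed, so we need not show that $x^*$ is played linearly often. Moreover, the resulting bound is linear rather than quadratic in $\log\det V_T$, so the crude estimate $\det V_T\le(1+T)^d$ suffices. The self-normalized concentration theorem, the elliptical potential lemma and Weyl's inequality are not invoked.

Appendices A.1 and B together form the complete proof of Theorem 1.

## 5 Conclusion

The regret guarantee of INFEX follows from a single inequality for ridge regression. Exploration is needed only to keep the estimated reward of the optimal arm within $\Delta/2$ of its true value. The remaining greedy mistakes cost $O(d\log T/\Delta)$ under any schedule. Sparser schedules lengthen the initial phase and make its length more sensitive to the confidence level.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
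- H.-F. Chen and L. Guo. *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.
- V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica*, 31(3):435–450, 1995.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.
- H. Lee and M.-h. Oh. Infrequent exploration in linear bandits. *NeurIPS*, 2025. arXiv:2510.26000.
- M.-h. Oh and H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
- A. Salomon and J.-Y. Audibert. Robustness of anytime bandit policies. arXiv:1107.4506, 2011.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## Appendix A. Proofs of the Main Results

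### A.1 Proof of Theorem 1

Since $f(t)=\omega(\log t)$, we have $\rho_t\to0$ for every fixed $\ell$. Hence $G_{\mathrm{const}}(\tau,f,\ell)$ has finitely many nonzero terms.

Take $Z$ from Lemma 1, define $\rho_t$ with $\ell=Z$, and suppose that $\mathcal E_T(\tau)$ holds. Let $t\le T$ be a greedy step with $X_t\ne x^*$. Since $(X_t-x^*)^\top\hat\theta_{t-1}\ge0$,

$$
\Delta\le\mathrm{reg}_t\le z_t-x^{*\top}e_{t-1}.
$$

*Case 1: $z_t\ge\mathrm{reg}_t/2$.* Then $\mathrm{reg}_t\le\mathrm{reg}_t^2/\Delta\le4z_t^2/\Delta$.

*Case 2: $z_t<\mathrm{reg}_t/2$.* Then $\mathrm{reg}_t\le2|x^{*\top}e_{t-1}|$. If $f(t)\ge\tau$, at least a quarter of the $f(t)$ exploratory steps before $t$ chose $x^*$, because each of the others cost at least $\Delta$. Thus $V_{t-1}\succeq\frac{f(t)}4x^*x^{*\top}$, and Lemma 1 gives

$$
\mathrm{reg}_t^2\le4(x^{*\top}e_{t-1})^2\le\frac{16\,e_{t-1}^\top V_{t-1}e_{t-1}}{f(t)}\le\frac{16B_t(Z)}{f(t)} .
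$$

Since always $\mathrm{reg}_t\le2S$, we obtain $\Delta\le\mathrm{reg}_t\le\rho_t$ whether or not $f(t)\ge\tau$.

Every greedy step $t\le T$ therefore satisfies

$$
\mathrm{reg}_t\le\frac{4z_t^2}{\Delta}+\rho_t\mathbf 1\{\rho_t\ge\Delta\}.
$$

Sum over these steps, use $\sum_{t\le T}z_t^2\le3B_T(Z)$ from Lemma 1, and add the regret $\mathcal R_{\mathsf{Alg}}(f(T))$ of the exploratory steps. ∎

### A.2 Proof of Corollary 1

Let $\tau_{\mathsf{Alg}}$ be the least positive integer such that the right side of (3) is at most $\frac34\Delta n$ for all $n\ge\tau_{\mathsf{Alg}}$. Lemma 4 gives its stated order, and (3) gives $\mathbb P(\mathcal E_T(\tau_{\mathsf{Alg}}))\ge1-1/T$.

For (a), intersect this event with $\{Z\le\log T\}$ and apply Theorem 1. The mean of the constant is bounded in Appendix A.3. For (b), intersect with $\{Z\le\log\frac1\delta\}$ instead.

For (c), the assumption $f(t)=\omega(\sqrt t)$ provides a time $\bar t$, independent of $\ell$ and $T$, such that all $t>\bar t$ satisfy

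$$
f(t)\ge\tau_{\mathsf{Alg}}\quad\text{and}\quad \Delta^2f(t)/16\ge B_t(\sqrt t).
$$

For such $t$, the condition $\rho_t\ge\Delta$ forces $B_t(\ell)\ge B_t(\sqrt t)$, that is, $t\le\ell^2$. Hence $G_{\mathrm{const}}(\tau_{\mathsf{Alg}},f,\ell)\le2S\bar t+2S\ell^2$. Apply (b) with $\delta=1/T$ and move $2S\log^2T$ into $G(T)$. ∎

### A.3 Bounds on $G_{\mathrm{const}}$

For the four rows of Table 1, let $g(t)$ be, respectively,

$$
t/m,\qquad t/\log^r(e+t),\qquad t^r,\qquad \log^r(e^r+t).
$$

In each case $g(t)/t$ is nonincreasing. A row applies whenever $\max\{f(t),1\}\ge\kappa g(t)$ for all $t$ and some constant $\kappa>0$. This includes every schedule with $f\ge C_1g-C_2$ for constants $C_1,C_2>0$. Hidden constants may depend on $\kappa$ and $r$, but not on $m$.

Let $t_0$ be the last step with $\kappa g(t)\le\tau$, and let $t_1$ be the last step with $\kappa g(t)\le16B_t(\ell)/\Delta^2$. Set either to zero if there is no such step.

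The terms of $G_{\mathrm{const}}$ with $f(t)<\tau$ have $t\le t_0$. Every other nonzero term has $t<n:=t_1+1$ and satisfies

$$
\rho_t^2\le\frac{16B_t(\ell)}{\kappa g(t)}\le\frac nt\cdot\frac{16B_n(\ell)}{\kappa g(n)}\le\frac nt\Delta^2 .
$$

Since $\sum_{t\le n}t^{-1/2}\le2\sqrt n$,

$$
G_{\mathrm{const}}(\tau,f,\ell)\le2St_0+2\Delta(t_1+1). \tag{4}
$$

Put $D:=d/\Delta^2$. If $t_1\ge1$, then $g(t_1)\le C\ell/\Delta^2$ or $g(t_1)\le CD\log(e+t_1)$ for a constant $C$. Rearranging, and using Lemma 4 where needed, gives the following bounds on $t$.

| Row | If $g(t)\le Cy$ | If $g(t)\le CD\log(e+t)$ |
|---|---|---|
| 1 | $O(my)$ | $O(mD\log(mD))$ |
| 2 | $O(y\log^ry)$ | $O(D\log^{1+r}D)$ |
| 3 | $O(y^{1/r})$ | $O((D\log D)^{1/r})$ |
| 4 | $e^{O(y^{1/r})}$ | $e^{O(D^{1/(r-1)})}$ |

Take $y=\tau$ for $t_0$ and $y=\ell/\Delta^2$ for $t_1$. Substituting into (4) gives Table 1.

Finally, set $\ell=Z$. The tail bound gives $\mathbb Ee^{Z/2}\le2$, so each moment of $Z$ is bounded by a constant. In the first three rows, the mean of the confidence term is therefore absorbed by the main term. The same holds in the last row by Young's inequality, $C(Z/\Delta^2)^{1/r}\le Z/2+C'\Delta^{-2/(r-1)}$. ∎

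### A.4 Proof of Theorem 2

The arm set is the one used by Lee and Oh (2025) for their lower bound on expected regret. Generate the successive rewards of arm $1$ in advance, as independent signs with mean $\Delta$. Let $A_k$ be the event that their first $2k+1$ partial sums are all negative.

The sign sequences of length $2k+1$ with this property and total $-1$ are counted by the Catalan number $\frac1{k+1}\binom{2k}k\ge\frac{4^k}{(k+1)(2k+1)}$. Each has probability $\frac{1-\Delta}2\big(\frac{1-\Delta^2}4\big)^k$. Since $1-\Delta^2\ge e^{-4\Delta^2/3}$ for $\Delta\le\frac12$, all large $k$ satisfy

$$
\mathbb P(A_k)\ge\frac{e^{-4\Delta^2k/3}}{4(k+1)(2k+1)}\ge\frac3{T_k},\qquad T_k:=\lceil e^{2\Delta^2k}\rceil .
$$

Suppose $f(t)\le k$. On $A_k$, the ridge estimate is negative whenever arm $1$ has been played between $1$ and $2k+1$ times, and a greedy step then picks arm $0$. By induction over the first $t$ steps, every play of arm $1$ after the first is exploratory, and there are at most $k+1$ plays in total. The greedy steps up to time $t$ thus incur regret at least $\Delta(t-k-1)$.

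If $f(t)\ne\omega(\sqrt t)$, there is $C>0$ with $f(t)\le C\sqrt t$ for infinitely many $t$. For such $t$, take $k=\lceil C\sqrt t\rceil$ and $T=T_k$. When $t$ is large, we have $T\ge t$, $t-k-1\ge t/2$ and $\log T\le3C\Delta^2\sqrt t$. On $A_k$, the greedy regret up to time $T$ is then at least

$$
\frac{\Delta t}2\ge\frac{\log^2T}{18C^2\Delta^3}.
$$

For $f(t)=\lfloor\log^2t\rfloor$, take $k=\lceil\log^2t\rceil$ and $T=T_k$. When $t$ is large, $t\le T\le e^{\log^2t}$. On $A_k$, the greedy regret is then at least $\Delta t/2\ge\frac\Delta2e^{\sqrt{\log T}}$. ∎

## Appendix B. Proof of Lemma 1

Let $Q_t:=e_t^\top V_te_t$, so that $Q_0=\|\theta^*\|_2^2\le S^2$. Fix $t\ge1$ and write $w:=X_t^\top V_{t-1}^{-1}X_t\in[0,1]$. The definition of $\hat\theta_t$ gives $V_te_t=V_{t-1}e_{t-1}+X_t\eta_t$. Expanding $Q_t=(V_te_t)^\top V_t^{-1}(V_te_t)$ with Lemma 2 gives

$$
Q_t-Q_{t-1}=2z_t\eta_t+w\eta_t^2-\frac{(z_t+w\eta_t)^2}{1+w}=\frac{w\eta_t^2+2z_t\eta_t-z_t^2}{1+w}. \tag{5}
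$$

Let $\xi:=\eta_t/\sigma$, and let $N$ be an independent standard Gaussian. For $p\in\mathbb R$ and $0\le q<\frac12$,

$$
\mathbb E_{t-1}e^{p\xi+q\xi^2}=\mathbb E_{t-1}e^{(p+\sqrt{2q}N)\xi}\le\mathbb E_Ne^{(p+\sqrt{2q}N)^2/2}=\frac{1}{\sqrt{1-2q}}\exp\left(\frac{p^2}{2(1-2q)}\right).
$$

Take $p=\frac{z_t}{2\sigma(1+w)}$ and $q=\frac w{4(1+w)}$, which are fixed under the conditioning. Then $1-2q=\frac{2+w}{2(1+w)}\ge\frac1{1+w}$, and (5) yields

$$
\begin{aligned}
\mathbb E_{t-1}\exp\left(\frac{Q_t-Q_{t-1}}{4\sigma^2}\right)
&\le\sqrt{1+w}\,\exp\left(\frac{z_t^2}{4\sigma^2(1+w)(2+w)}-\frac{z_t^2}{4\sigma^2(1+w)}\right)\\
&=\sqrt{1+w}\,\exp\left(-\frac{z_t^2}{4\sigma^2(2+w)}\right).
\end{aligned}
$$

Since $2+w\le3$ and $1+w=\det V_t/\det V_{t-1}$, the process

$$
M_t:=\frac1{\sqrt{\det V_t}}\exp\left(\frac{Q_t-Q_0+\frac13\sum_{s\le t}z_s^2}{4\sigma^2}\right)
$$

is a nonnegative supermartingale with $M_0=1$. Set $Z:=\sup_{t\ge0}\log M_t\ge0$. Lemma 3 gives $\mathbb P(Z>\ell)\le e^{-\ell}$. Finally, $V_t\preceq(1+t)I_d$ gives $\log\det V_t\le d\log(1+t)$, so rearranging $\log M_t\le Z$ proves the lemma. ∎

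## Appendix C. Auxiliary Lemmas

**Lemma 2 (Sherman–Morrison formula and matrix determinant lemma).** *If $V\succ0$ and $w=x^\top V^{-1}x$, then*

$$
(V+xx^\top)^{-1}=V^{-1}-\frac{V^{-1}xx^\top V^{-1}}{1+w},\qquad\det(V+xx^\top)=(1+w)\det V .
$$

**Lemma 3 (Ville, 1939).** *A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge y)\le1/y$ for all $y>0$.*

**Lemma 4.** *Fix $p\ge0$. If $1\le x\le A\log^p(e+x)$, then $x\le C_pA\log^p(e+A)$, where $C_p$ depends only on $p$.*

*Proof.* There is $C$, depending only on $p$, with $\log^p(e+x)\le C\sqrt x$ for all $x\ge1$. Hence $x\le C^2A^2$. Substitute this into the logarithm in the hypothesis. ∎
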